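# Sub-Gaussian Entropic Risk Bandits: Sharp Regret and Robustness at No Minimax Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who is averse to large losses may rank the arms of a bandit by their entropic risk. For Gaussian arms this risk depends on two moments, but for other arms it can be decided by very rare events. We determine the minimax regret for $K$ arms with $\sigma$-sub-Gaussian rewards, horizon $n$ and risk parameter $\gamma$. Up to universal constants, it equals
$$\frac n\gamma\log\Big(1+\sqrt{(e^{2\gamma^2\sigma^2}-1)K/n}\Big),$$
and we find its exact leading constant across two phase transitions. The Gaussian rate, $(\sigma+\gamma\sigma^2)\sqrt{nK}$, can be exponentially smaller. Nevertheless, a single algorithm attains both rates. For $\gamma\sigma\ge1$, any policy designed for Gaussian arms, including any Thompson sampler, can be guarded so that it keeps the order of its worst-case Gaussian regret and becomes minimax optimal on every larger sub-Gaussian class, without knowing the true tail parameter.

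## 1 Introduction

In a multi-armed bandit (MAB), a player repeatedly pulls one of $K$ arms and sees only that arm's reward. She must learn which arm is best while paying for every poor choice. When rare losses matter, as in investment or medicine, "best" should account for risk. Entropic risk is the criterion of a player with exponential utility.

Ang, Lim and Chang (2021) proposed a Thompson sampling algorithm, ERTS, for entropic risk with Gaussian arms, and left sub-Gaussian arms for future work. In the risk-neutral problem, passing from Gaussian to sub-Gaussian rewards leaves the minimax rate unchanged. Here the situation is different. A Gaussian model infers the far tail from the mean and variance. A sub-Gaussian arm may hide a catastrophe in that tail, or may lack the tail that its variance suggests.

This raises two questions. How hard is the sub-Gaussian problem? And must a player give up the efficiency of the Gaussian model in order to be safe when it is wrong? We show that the problem is exponentially harder, and that in the minimax sense she gives up only a constant factor.

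### 1.1 Related Work

Sani et al. (2012) introduced mean-variance bandits, and Zhu and Tan (2020) analysed Thompson sampling for them. Maillard (2013) gave an optimistic algorithm for entropic risk. Cassel et al. (2018) and Chang and Tan (2022) treated general risk criteria. Chang (2026) studied the asymptotic optimality of nonparametric Thompson sampling for continuous risk functionals with sub-Gaussian rewards. That type of result fixes the instance and lets $n\to\infty$, so it does not determine the worst-case dependence on $\gamma\sigma$. For bounded rewards, exponential dependence on the risk parameter is known in reinforcement learning (Fei et al., 2020; Essakine and Vernade, 2026).

The closest work on robustness is by Ashutosh et al. (2021) and Fan and Glynn (2021). They show that policies tuned for logarithmic regret can have polynomial regret under misspecification. Worst-case guarantees for several classes at once are also often incompatible (Lattimore, 2015; Hadiji, 2019), and our Theorem 5 follows the pattern of those lower bounds. To our knowledge, neither the sub-Gaussian minimax rate nor its compatibility with the Gaussian rate was known. We do not use the regret bounds stated by Ang et al. (2021).

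We borrow several tools:

- block estimates for bandits, from Bubeck et al. (2013);
- confidence levels depending on $n/K$, from Audibert and Bubeck (2009);
- confidence bounds from order statistics of block estimates, as in Kuchibhotla et al. (2024);
- switching to a safe policy after a failed test, as in Bubeck and Slivkins (2012).

The two thresholds in Theorem 4 also govern sums of lognormal variables (Ben Arous et al., 2005).

### 1.2 Contributions

- **Sharp regret.** We determine the sub-Gaussian minimax regret for all $n\ge K\ge2$ and all $\gamma,\sigma>0$, with no logarithmic gap. When $\gamma\sigma\ge1$, the optimal algorithm does not need to know $\sigma$.
- **Simultaneous optimality.** We make any Gaussian policy optimally robust. The resulting policy can be minimax optimal for the Gaussian class and all larger sub-Gaussian classes at once.
- **Phase transitions and limits.** We find the exact leading constant when $\log n$ is of order $\gamma^2\sigma^2$. We also show that simultaneous optimality has no room to spare in the exponent, and that robustness is exponentially costly for instance-dependent constants.

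Section 2 formulates the problem and Section 3 gives the algorithms. Section 4 states the bounds, Section 5 outlines the proofs, and Section 6 concludes. Full proofs are in Appendix A.

## 2 Problem formulation

Write $(x)^+=\max\{x,0\}$. The letter $C$ denotes a universal constant that may change from line to line.

**Definition 1.** For $\gamma>0$, the *entropic risk* of a reward $X$ is $\mathrm{ER}_\gamma(X)=\gamma^{-1}\log\mathbb E e^{-\gamma X}$.

An instance $\nu=(\nu_1,\dots,\nu_K)$ gives independent rewards with law $\nu_i$ on arm $i$. Let $\Delta_i=\mathrm{ER}_\gamma(\nu_i)-\min_j\mathrm{ER}_\gamma(\nu_j)$, and let $T_{i,n}$ count the pulls of arm $i$ in $n$ rounds. The *regret* of a policy $\pi$ is
$$\mathcal R_n(\pi,\nu)=\sum_i\Delta_i\,\mathbb E T_{i,n}.$$
Policies may be randomised and may depend on $n$, $K$ and $\gamma$. We assume $n\ge K\ge2$ and put $m=n/K$.

Let $\mathcal E_{SG}(\sigma)$ be the set of instances in which every arm has mean $\mu_i\in[0,\sigma+\gamma\sigma^2]$ and satisfies
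$$\mathbb E e^{\lambda(X-\mu_i)}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
Some bound on the means is needed for the minimax regret to be finite. This one is wide enough for a difference in means to offset any difference in tails. Let $\mathcal E_N(\sigma)$ be the subset in which all arms are Gaussian, so their variances are unknown and at most $\sigma^2$. Finally, define
$$w_\sigma(m)=\log\Big(1+\sqrt{(e^{2\gamma^2\sigma^2}-1)/m}\Big).$$

## 3 The BLOCK and GUARD Algorithms

Both algorithms use the scaled losses $Z=-\gamma X$, for which $\rho:=\log\mathbb Ee^Z=\gamma\,\mathrm{ER}_\gamma(X)$. For $b$ observations of one arm, put
$$\hat\rho(b)=\log\Big(\frac1b\sum_{j=1}^be^{Z_j}\Big),\qquad\theta_b=\hat\rho(b)-\log(1+1/b).\tag{1}$$
By an inequality of Feige, $\theta_b\le\rho$ with probability at least $1/13$, whatever the reward law. A low quantile of independent copies of $\theta_b$ is therefore a lower confidence bound that needs no tail parameter.

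For $k=0,1,2,\dots$, set
$$j_k=|k-\log_2m|,\qquad h_k=\lceil16(1+j_k)\rceil,\qquad\ell_k=26h_k,\qquad b_k=\lfloor2^k/\ell_k\rfloor.$$

**Algorithm 1: BLOCK**

1. Set $I_i=-\infty$ for every arm $i$.
2. In each round, pull an arm with the smallest index $I_i$.
3. When arm $i$ reaches $2^k$ observations, form $\ell_k$ consecutive blocks of $b_k$ observations and compute $\theta_{b_k}$ on each. Let $S_{i,k}$ be the $h_k$-th smallest value, or $-\infty$ if $b_k=0$. Update $I_i\leftarrow\max\{I_i,S_{i,k}\}$.

Now suppose the player believes that the instance lies in $\mathcal E_N(\sigma_0)$, where $\sigma_0\ge1/\gamma$, and wishes to use a policy $\pi$. The next algorithm protects her against being wrong. The universal constants $A$ and $C_1$ are those of Lemma 8 and Theorem 1(a).

**Algorithm 2: GUARD($\pi,\sigma_0$)**

Put $w_0=w_{\sigma_0}(m)$. If $m<e^{7\gamma^2\sigma_0^2/4}$, simply run $\pi$. Otherwise run the following phases, stopping at round $n$. Each phase starts with no observations.

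1. **Certify.** Run BLOCK for $t_0=\lceil3A\gamma^2\sigma_0^2\sqrt{nK}/w_0\rceil$ rounds. Record $r=\min_iI_i$.
2. **Trust.** Run $\pi$. With $T_i$ the number of pulls of arm $i$ in this phase, raise an alarm and end the phase as soon as
$$\sum_{i:T_i\ge1}T_i\big(\hat\rho_i(T_i)-r-2w_0\big)^+>C_1nw_0.$$
3. **Fall back.** After an alarm, run BLOCK again from the start.

All subroutines are tuned for the full horizon $n$.

## 4 Regret Bounds and Lower Bounds

**Theorem 1 (Upper Bound).** There are universal constants $C_1,C_2$ such that the following hold.

(a) For every $\sigma\ge1/\gamma$ and $\nu\in\mathcal E_{SG}(\sigma)$,
$$\mathcal R_n(\mathrm{BLOCK},\nu)\le C_1\,n\,w_\sigma(m)/\gamma.$$
For $\sigma<1/\gamma$, the same bound holds for a variant that knows $\sigma$.

(b) Let $\pi$ be any policy, let $\sigma_0\ge1/\gamma$, and let $\pi'=\mathrm{GUARD}(\pi,\sigma_0)$. Then
$$\mathcal R_n(\pi',\nu)\le C_2\,n\,w_\sigma(m)/\gamma\qquad\text{for all }\sigma\ge\sigma_0\text{ and }\nu\in\mathcal E_{SG}(\sigma),$$
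$$\mathcal R_n(\pi',\nu)\le2\mathcal R_n(\pi,\nu)+C_2\,\gamma\sigma_0^2\sqrt{nK}\qquad\text{for all }\nu\in\mathcal E_N(\sigma_0).$$

**Remark.** Part (b) applies to ERTS and to every other Thompson sampler. The sub-Gaussian guarantee comes from the guard and assumes nothing about the posterior.

**Theorem 2 (Lower Bound).** For every policy $\pi$ and all $\gamma,\sigma>0$,
$$\sup_{\nu\in\mathcal E_{SG}(\sigma)}\mathcal R_n(\pi,\nu)\ge\frac{n\,w_\sigma(m)}{96\gamma},\qquad\sup_{\nu\in\mathcal E_N(\sigma)}\mathcal R_n(\pi,\nu)\ge\frac{(\sigma+\gamma\sigma^2)\sqrt{nK}}{32}.$$

**Corollary 3 (Simultaneous Optimality).** For every $\sigma_0\ge1/\gamma$, one policy is minimax optimal up to a universal constant on $\mathcal E_N(\sigma_0)$ and on every $\mathcal E_{SG}(\sigma)$ with $\sigma\ge\sigma_0$.

**Remark.** With $\beta=\gamma\sigma$, the minimax regrets have the following orders.

| Regime | Gaussian | Sub-Gaussian |
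|---|---|---|
| $\beta<1$ | $\sigma\sqrt{nK}$ | $\sigma\sqrt{nK}$ |
| $\beta\ge1,\ m\le e^{2\beta^2}$ | $\gamma\sigma^2\sqrt{nK}$ | $(n/\gamma)(1+2\beta^2-\log m)$ |
| $\beta\ge1,\ m\ge e^{2\beta^2}$ | $\gamma\sigma^2\sqrt{nK}$ | $\gamma^{-1}e^{\beta^2}\sqrt{nK}$ |

For large $\beta$, reaching a regret per round of order $1/\gamma$ takes about $\beta^4$ rounds per arm in the Gaussian class. In the sub-Gaussian class it takes about $e^{2\beta^2}$.

**Theorem 4 (Phase Transitions).** Fix $K$. Let $\beta=\gamma\sigma\to\infty$ with $(\log n)/\beta^2\to a\in(0,\infty)$. Then
$$\frac{\inf_\pi\sup_{\nu\in\mathcal E_{SG}(\sigma)}\mathcal R_n(\pi,\nu)}{n\gamma\sigma^2}\to\Big(1-\frac1K\Big)f(a),\qquad f(a)=\begin{cases}1/2,&a\le1/2,\\ \sqrt{2a}-a,&1/2\le a\le2,\\0,&a\ge2.\end{cases}$$

For $\eta>0$, let $\mathcal E_\eta(\sigma)$ consist of the instances in $\mathcal E_{SG}(\sigma)$ in which each arm has a density between $1-\eta$ and $1+\eta$ with respect to some Gaussian law.

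**Theorem 5 (Limits of Robustness).** Fix $K,\gamma,\sigma,\eta$, and let $(\pi_n)$ be a sequence of policies.

(a) If $G_n$ and $H_n$ are the worst-case regrets of $\pi_n$ on $\mathcal E_N(\sigma)$ and $\mathcal E_\eta(\sigma)$, then
$$\liminf_{n\to\infty}\frac{G_nH_n}{n(K-1)}\ge\frac{e^{\gamma^2\sigma^2}-1}{16e\gamma^2}.$$

(b) Suppose the worst-case regret on $\mathcal E_{SG}(\sigma)$ is $O(\sqrt n)$. Let $0<s<\sigma$, let arm 1 be $\mathcal N(\sigma/2+\Delta,s^2)$, and let the other arms be $\mathcal N(\sigma/2,s^2)$. Then for $i\ne1$,
$$\liminf_{\Delta\downarrow0}\ \Delta^2\liminf_{n\to\infty}\frac{\mathbb ET_{i,n}}{\log n}\ge\frac{e^{\gamma^2s^2}-1}{\gamma^2}.$$

**Remark.** Let $\beta\ge1$. By (a), a Gaussian-minimax policy has regret of order at least $\beta^{-2}e^{\beta^2}\sqrt{nK}/\gamma$ on arbitrarily small perturbations of Gaussian arms. Corollary 3 would therefore be false if the sub-Gaussian factor $e^{\beta^2}$ were $e^{c\beta^2}$ for some $c<1$. In (b), the corresponding Lai–Robbins constant within the Gaussian model is only $2s^2+\gamma^2s^4$.

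## 5 Proof Outlines

**Theorem 1.** The regret of BLOCK is controlled by $n$ times the mean absolute error of the block statistic at sample size $m$. For sub-Gaussian arms this error is of order $w=w_\sigma(m)$.

The guard rests on a square-root relation. The relative variance of $e^Z$ can be of order $e^{2\beta^2}$ for a sub-Gaussian arm, but it is below $e^{\beta^2}$ for a Gaussian arm. For large $m$, sub-Gaussian optimality tolerates an error of $w\approx e^{\beta^2}/\sqrt m$ per round. Checking a Gaussian arm to this accuracy, without assuming Gaussianity, takes about $e^{\beta^2}/w^2$ pulls. The most expensive arms to check have gap about $w$, so each costs about $e^{\beta^2}/w\approx\sqrt m$. The exponentials cancel. The required confidence adds a factor $\beta^2$, which is exactly the factor in the Gaussian minimax rate.

**Theorems 2 and 4.** The hard arms have one rare loss, as large as sub-Gaussianity permits. When $m$ is below $e^{2\beta^2}$, the player cannot tell whether this loss exists. For larger $m$, she cannot estimate its probability accurately enough. The upper bound in Theorem 4 confines each risk to an interval and then randomises among the arms.

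**Theorem 5.** We perturb a Gaussian density in the direction that lowers its entropic risk fastest for a given Kullback–Leibler divergence.

## 6 Conclusion

We have determined the minimax regret of sub-Gaussian entropic risk bandits and shown that it can be attained together with the much smaller Gaussian rate. The universal constants are not optimised. GUARD needs the variance bound of the Gaussian model that it trusts, and we leave open whether this input can be removed. It would also be useful to know which other parametric models admit optimal robustness at a constant-factor cost.

## Appendix A.

We work with the scaled losses $Z$ throughout, so **all gaps and regrets in this appendix are multiplied by $\gamma$**. Arm 1 is optimal unless stated otherwise, and $\rho^*=\min_i\rho_i$. Each arm has an infinite i.i.d. sequence of losses, read in order, and different phases of GUARD use independent sequences. Write
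$$\beta=\gamma\sigma,\qquad V=e^{2\beta^2}-1,\qquad u=\sqrt{V/m},\qquad w=w_\sigma(m)=\log(1+u).$$

### A.1 Preliminaries

We use the following published results.

- **Feige (2006).** If $Y_1,\dots,Y_b\ge0$ are independent with mean 1, then $\mathbb P(\sum_jY_j<b+1)\ge1/13$.
- **Kingman (1962).** If a random walk starts at 0 and has i.i.d. steps with mean $-d<0$ and variance $v$, then its supremum has mean at most $v/(2d)$.
- **von Bahr and Esseen (1965).** For independent centred $U_j$ and $q\in[1,2]$, $\mathbb E|\sum_jU_j|^q\le2\sum_j\mathbb E|U_j|^q$.
- **Kearns and Saul (1998).** If $B$ is Bernoulli($p$) with $0<p<1/2$, then $\log\mathbb Ee^{\lambda(B-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}$ for all $\lambda$. For $p\le1/e$, this is at most $\lambda^2/(4\log(1/p))$.
- **Lattimore and Szepesvári (2020, Chapters 14–15).** If two instances differ only in arm $i$, the divergence between their history laws $\mathbb P,\mathbb P'$ is $\kappa=\mathbb ET_{i,n}\,\mathrm{KL}(\nu_i,\nu_i')$. Their total variation distance is at most $\sqrt{\kappa/2}$, and $\mathbb P(E)+\mathbb P'(E^c)\ge e^{-\kappa}/2$ for every event $E$.

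Concavity of the logarithm gives
$$w_\sigma(b)\le w\max\{1,\sqrt{m/b}\}.\tag{2}$$
We have $w_\sigma(1)\ge\frac12\log(1+V)=\beta^2$. We also have $w_\sigma(1)\ge\beta$, because
$$(e^\beta-1)^2=4e^\beta\sinh^2(\beta/2)\le\beta^2e^{\beta+\beta^2/4}\le2\beta^2e^{\beta^2}\le V.$$
Moreover $0\le\rho-\mathbb EZ\le\beta^2/2$. Hence, on $\mathcal E_{SG}(\sigma)$,
$$\sqrt m\,w\ge\max\{\beta,\beta^2\},\qquad\Delta_i\le\beta+\tfrac32\beta^2\le3\sqrt m\,w.\tag{3}$$

**Lemma 6.** Let $m\ge1$ be real.

(a) For a $\sigma$-sub-Gaussian arm, there is a random variable $B\ge0$ with $\mathbb EB\le mw$ such that $s(\rho-\hat\rho(s))\le2ws+B$ for all $s\ge1$. Consequently $\mathbb E|\hat\rho(b)-\rho|\le6w_\sigma(b)$ for every $b$.

(b) For a Gaussian arm with variance at most $\sigma^2$, the variable $O=\sup_ss(\hat\rho(s)-\rho-w)^+$ satisfies $\mathbb EO\le\sqrt m/2$.

*Proof.* (a) Translate so that $\mathbb EZ=0$. Put $Y=e^Z$ and $M=\mathbb EY\ge1$. Then $\operatorname{Var}Y\le V$ and $\operatorname{Var}Z\le\beta^2$. Define
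$$U_1=\sup_{s\ge0}\sum_{j\le s}(M-Y_j-u),\qquad U_2=\sup_{s\ge0}\sum_{j\le s}(-Z_j-\beta/\sqrt m).$$
Kingman's inequality gives $\mathbb EU_1\le mu/2$ and $\mathbb EU_2\le\beta\sqrt m/2$.

Let $\bar Y$ be the average of $Y_1,\dots,Y_s$, and let $q=\beta/\sqrt m+U_2/s$. Then $M\le\bar Y+u+U_1/s$, and $\bar Y\ge e^{-q}$ by Jensen's inequality. Thus $M\le\bar Ye^q(1+u+U_1/s)$, which gives
$$\rho-\hat\rho(s)\le q+w+\frac{U_1}{s(1+u)}.$$
Take $B=U_2+U_1/(1+u)$. The first claim follows from (3) and $u/(1+u)\le w$.

Choosing $m=s=b$ gives $\mathbb E(\rho-\hat\rho(b))^+\le3w_\sigma(b)$. Since $\mathbb E\hat\rho(b)\le\rho$, the same bound holds for $\mathbb E(\hat\rho(b)-\rho)^+$.

(b) Since $\log y\le y-1$, we have $s(\hat\rho(s)-\rho-w)\le\sum_{j\le s}(e^{Z_j-\rho-w}-1)$. The steps have mean $-(1-e^{-w})$ and variance at most $e^{-2w}(e^{\beta^2}-1)\le e^{-2w}\sqrt V$. Kingman's inequality gives $\mathbb EO\le\sqrt V/(2u)=\sqrt m/2$. ∎

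### A.2 Analysis of BLOCK

Allow BLOCK to use any block statistic $\theta_b$. Define
$$\Xi=\sup_k(S_{1,k}-\rho_1)^+,\qquad N_i(x)=\min\{2^k:S_{i,k}\ge\rho_i-x\}.$$
An arm is pulled only while its index is at most $\rho^*+\Xi$. Therefore
$$\Delta_i>2\Xi\quad\Longrightarrow\quad T_{i,n}\le N_i(\Delta_i/2).\tag{4}$$
For every real $s\ge1$, summing a geometric series gives
$$N_i(x)\le2s+\sum_{k:2^k\ge s}2^k\,\mathbf 1\{S_{i,k}<\rho_i-x\}.\tag{5}$$
If $b_k\ge1$, a union bound over sets of $h_k$ blocks, with $\binom{26h}{h}\le(26e)^h$, gives
$$\mathbb P(S_{i,k}<\rho_i-x)\le\big(71\,\mathbb P(\theta_{b_k}<\rho_i-x)\big)^{h_k}.\tag{6}$$

**Lemma 7.** Let $\omega>0$. Suppose that, for every arm $i$ and every $b\ge1$,
$$\mathbb P(\theta_b\le\rho_i)\ge\tfrac1{13},\qquad\mathbb E|\theta_b-\rho_i|\le\omega\big(1+\sqrt{m/b}\big),\qquad\Delta_i\le3\sqrt m\,\omega.$$
Then $\mathbb E\Xi\le C\omega$, and BLOCK has regret at most $Cn\omega$.

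*Proof.* Fix $k$ with $b_k\ge1$ and fix $x\ge0$. If $S_{1,k}>\rho_1+x$, then more than half of the blocks exceed $\rho_1+x$, and at most $h_k-1$ blocks are at most $\rho_1$. By symmetry and independence of the blocks,
$$\mathbb P(S_{1,k}>\rho_1+x)\le2\,\mathbb P(\theta_{b_k}>\rho_1+x)\,\mathbb P\big(\mathrm{Bin}(\ell_k-1,\tfrac1{13})\le h_k-1\big).$$
The binomial has mean $2h_k-1/13$. By Chernoff's bound, the last factor is at most $e^{-h_k/5}\le4^{-j_k}$. Also $m/b_k\le2\ell_k2^{j_k}$. Integrating in $x$ and summing in $k$,
$$\mathbb E\Xi\le2\omega\sum_k4^{-j_k}\Big(1+\sqrt{2\ell_k2^{j_k}}\Big)\le C\omega.$$

Next consider an arm with $D:=\Delta_i/(2\omega)\ge D_0$, where $D_0$ is a large universal constant. The bound on the gaps gives $m\ge D^2/3$. Let $2^k\ge m/D$.

- If $2^k\le m$, then $j_k\le\log_2D$, so $\ell_k\le C\log D\le D/3\le2^k$.
- If $2^k>m$, then $2^k/\ell_k=m2^{j_k}/\ell_k\ge m/C\ge1$.

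In both cases $b_k\ge1$ and $m/b_k\le CD\log D$. By Markov's inequality, for $D_0$ large,
$$71\,\mathbb P(\theta_{b_k}<\rho_i-\Delta_i/2)\le C\sqrt{(\log D)/D}\le D^{-1/4}.$$
The probability in (6) is then at most $D^{-4(1+j_k)}\le D^{-1}4^{-j_k}$. Since $2^k\le m2^{j_k}$, inequality (5) with $s=m/D$ gives $\mathbb EN_i(\Delta_i/2)\le Cm/D$. Thus $\Delta_i\mathbb EN_i(\Delta_i/2)\le Cm\omega$.

Arms with $\Delta_i\le\max\{2\Xi,2D_0\omega\}$ contribute at most $n(2\mathbb E\Xi+2D_0\omega)$ to the regret. By (4), the others contribute at most $CKm\omega=Cn\omega$. ∎

**Proof of Theorem 1(a).** Suppose $\beta\ge1$ and use the statistic (1). Feige's inequality, applied to $e^{Z_j-\rho}$, gives $\mathbb P(\theta_b\le\rho)\ge1/13$. Since $V\ge1$, we have $\log(1+1/b)\le w_\sigma(b)$. By Lemma 6(a), (2) and (3), Lemma 7 applies with $\omega=7w$.

If $\beta<1$, use $\theta_b=\hat\rho(b)-w_\sigma(b)$ instead. Since $\operatorname{Var}e^{Z-\rho}\le V$, Cantelli's inequality gives $\mathbb P(\theta_b\le\rho)\ge1/2$. The same choice of $\omega$ works. ∎

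### A.3 Analysis of GUARD

The next lemma shows that Gaussian arms are certified quickly.

**Lemma 8.** There is a universal constant $A$ with the following property. Let $\beta\ge1$, $m\ge e^{7\beta^2/4}$ and $w\le x\le2\beta^2$. Put $s(x)=A\beta^2\sqrt m/x$. For a Gaussian arm with variance at most $\sigma^2$, and the statistic (1),
$$\mathbb E\big(N(x)-2s(x)\big)^+\le Ce^{-\beta^2}s(x).$$

*Proof. Step 1: one block.* We claim that
$$\mathbb P(\theta_b<\rho-x)\le\sqrt{b^*/b},\qquad b^*=\begin{cases}16e^{\beta^2}/x^2,&x\le1,\\1024e^{3\beta^2/4},&x>1.\end{cases}\tag{7}$$
We may assume $b\ge b^*$. Put $G=e^{Z-\rho}$ and $x'=\min\{x,1\}$. The event in (7) implies
$$\bar G<e^{-x}(1+1/b)\le1-x'/4,$$
where $\bar G$ is the block average. Here $\mathbb EG=1$, and $\mathbb EG^q\le e^{q(q-1)\beta^2/2}$ for $q\ge1$.

If $x\le1$, the claim follows from Markov's inequality and $\mathbb E|\bar G-1|\le\sqrt{e^{\beta^2}/b}$. If $x>1$, the von Bahr–Esseen inequality gives
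$$\mathbb P(|\bar G-1|>\tfrac14)\le16b^{-1/2}\,\mathbb E|G-1|^{3/2}\le32b^{-1/2}e^{3\beta^2/8}.$$
This proves (7).

*Step 2: the blocks are long enough.* Write $s=s(x)$ and $J=\log_2(m/s)$. We show that, for $A\ge2$,
$$\frac{b^*(1+|J|)}s\le\frac{C\log A}A,\tag{8}$$
with $C$ independent of $A$.

If $x\le1$, then $w\le1$, so $e^{\beta^2}/4\le w\sqrt m\le e^{\beta^2}$. Hence
$$\frac{b^*}s\le\frac C{A\beta^2}\cdot\frac wx,\qquad1+|J|\le C\Big(\beta^2+\log\frac xw+\log A\Big).$$
If $x>1$, then $s\ge A\sqrt m/2$ and $e^{3\beta^2/4}\le m^{3/7}$. Hence
$$\frac{b^*}s\le\frac C{Am^{1/14}},\qquad1+|J|\le C(\log m+\log A).$$
Both cases give (8).

*Step 3: summation.* For $2^k\ge s$, write $2^k=2^ys$ with $y\ge0$. Then $j_k=|J-y|$, so $\ell_k\le C(1+|J|)2^{y/2}$. By (8) and $b^*\ge1$, we can fix a universal $A$ such that $b_k\ge142^2\,b^*2^{y/2}$ for all these $k$. Then (6) and (7) give
$$\mathbb P(S_k<\rho-x)\le2^{-(1+y/4)h_k}.$$
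Now $(1+y/4)h_k\ge16|J-y|+4y\ge2J+2y$. The probability is therefore at most $(s/m)^2(s/2^k)^2$, and (5) yields
$$\mathbb E(N(x)-2s)^+\le2s(s/m)^2.$$
Finally, $w\sqrt m\ge\frac12\min\{\sqrt m,\sqrt V\}\ge\frac14e^{7\beta^2/8}$. Since $x\ge w$,
$$(s/m)^2\le16A^2\beta^4e^{-7\beta^2/4}\le Ce^{-\beta^2}.\qquad∎$$

**Proof of Theorem 1(b).** Suppose first that $m<e^{7\gamma^2\sigma_0^2/4}$, so that $\pi'=\pi$. The Gaussian claim is immediate. For $\sigma\ge\sigma_0$ we have $V/m\ge e^{\beta^2/4}-1$, and hence $w\ge\beta^2/8$. All gaps are at most $5\beta^2/2\le20w$, which proves the sub-Gaussian claim.

From now on, assume $m\ge e^{7\gamma^2\sigma_0^2/4}$. Let $\Xi$ and $N_i$ refer to Phase 1.

*Sub-Gaussian instances.* Let $\sigma\ge\sigma_0$, so that $w\ge w_0$. Phases 1 and 3 each cost at most $C_1nw$ by part (a).

Let $T_i$ be the Phase 2 counts just before the last pull of that phase. At this time there has been no alarm. If $r=-\infty$, these counts are all zero. Otherwise $r\le\rho^*+\Xi$, and Lemma 6(a) gives
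$$\begin{aligned}\sum_iT_i\Delta_i&=\sum_iT_i(\rho_i-\hat\rho_i(T_i))+\sum_iT_i(\hat\rho_i(T_i)-r)+\sum_iT_i(r-\rho^*)\\&\le\Big(2nw+\sum_iB_i\Big)+(C_1+2)nw_0+n\Xi,\end{aligned}$$
where terms with $T_i=0$ are omitted. By Lemmas 6 and 7, the expectation is at most $Cnw$. By (3), the last pull costs at most $3\sqrt m\,w$. This proves the first bound.

*Gaussian instances.* Now take $\sigma=\sigma_0$. Then $w=w_0\le\log(1+e^{\beta^2/8})\le\beta^2$ and $t_0=\lceil3Ks(w)\rceil$. Lemma 8 applies with $x=w$, and with $x=\Delta_i/2$ whenever $\Delta_i>2w$. By (4), Phase 1 costs at most
$$t_0(2\mathbb E\Xi+2w)+\sum_{i:\Delta_i>2w}\Delta_i\,\mathbb EN_i(\Delta_i/2)\le C\beta^2\sqrt{nK}.$$
If $t_0\ge n$, we are done. Otherwise, extend the run of $\pi$ in Phase 2 to a notional run of $n$ rounds. Let $L$ be the sum of the gaps of its pulls. Phase 2 costs at most $\mathbb EL=\mathcal R_n(\pi,\nu)$.

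It remains to bound the probability of an alarm. Suppose $r<\rho^*-w$. Indices never decrease, so every pull in Phase 1 was made at an index below $\rho^*-w$. Each arm $i$ was then pulled at most $N_i(w)$ times, and so $\sum_iN_i(w)\ge3Ks(w)$. By Markov's inequality and Lemma 8,
$$\mathbb P(r<\rho^*-w)\le\frac{\sum_i\mathbb E(N_i(w)-2s(w))^+}{Ks(w)}\le Ce^{-\beta^2}.$$
If $r\ge\rho^*-w$, the monitored sum never exceeds $L+\sum_iO_i$, with $O_i$ as in Lemma 6(b). Therefore
$$\mathbb P(\text{alarm})\le Ce^{-\beta^2}+\frac{\mathcal R_n(\pi,\nu)+\sqrt{nK}/2}{C_1nw}.$$
Phase 3 uses fresh observations, so it costs at most $C_1nw\,\mathbb P(\text{alarm})$. Since $nwe^{-\beta^2}\le\sqrt{nK}$, this is at most $\mathcal R_n(\pi,\nu)+C\sqrt{nK}$. Adding the three phases proves the second bound. ∎

### A.4 Lower bounds and simultaneous optimality

**Lemma 9.** Let $P,Q$ be loss laws with $\rho(P)-\rho(Q)=\Delta>0$. Suppose that $\mathrm{KL}(P,Q)\le1/(8m)$ or $\mathrm{TV}(P,Q)\le1/(4m)$. Then every policy has regret at least $n\Delta/4$ on some instance with one arm $Q$ and all other arms $P$.

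*Proof.* When all arms are $P$, some arm $i$ has $\mathbb ET_{i,n}\le m\le n/2$. Change this arm to $Q$. The history laws are then within $1/4$ in total variation. Under the first hypothesis, this follows from the divergence formula. Under the second, couple the draws of arm $i$ optimally. The two runs separate with probability at most $\mathbb ET_{i,n}\,\mathrm{TV}(P,Q)$. In the changed instance, arm $i$ therefore has at most $3n/4$ expected pulls. ∎

**Proof of Theorem 2.** *Gaussian arms.* Let $P$ have variance $\beta^2$. Lowering its mean by $\beta/(2\sqrt m)$ gives divergence $1/(8m)$. Alternatively, multiplying its variance by $1-\delta$, with $\delta=1/(3\sqrt m)$, gives gap $\beta^2/(6\sqrt m)$ and divergence at most $\delta^2/(2(1-\delta))\le1/(8m)$. By Lemma 9, the worst-case regret is at least
$$\tfrac14\max\{\beta/2,\beta^2/6\}\sqrt{nK}\ge(\beta+\beta^2)\sqrt{nK}/32.$$

*Sub-Gaussian arms.* If $\beta<1$, then $w\le u\le3\beta/\sqrt m$, and the Gaussian bound suffices. Let $\beta\ge1$.

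For $\ell\ge1$, put $d=\beta\sqrt{2\ell}$. For $0\le p\le e^{-\ell}$, let $P_p$ be the law of
$$Z=-(\beta+\beta^2)+d\cdot\mathrm{Bernoulli}(p).\tag{9}$$
This loss is $\beta$-sub-Gaussian by the Kearns–Saul inequality. Its mean is admissible because $dp\le\beta$. Up to an additive constant, $\rho(P_p)=\log(1+p(e^d-1))$.

Suppose $m\ge e^{2\beta^2}/4$. Take $\ell=2\beta^2$, so that $d=\ell$. Put $p=e^{-\ell}$, $\delta=1/(8\sqrt{mp})\le1/4$ and $q=p(1-\delta)$. Then
$$\mathrm{KL}(P_p,P_q)\le\frac{(p-q)^2}{q(1-q)}\le2p\delta^2\le\frac1{8m},\qquad\rho(P_p)-\rho(P_q)\ge\frac{\delta(1-p)}{2-p}\ge\frac\delta3\ge\frac w{24}.$$

Suppose instead that $m<e^{2\beta^2}/4$. Take $\ell=\max\{\log(4m),\beta^2/2\}$ and $p=e^{-\ell}$, so that $\mathrm{TV}(P_p,P_0)\le1/(4m)$. With $z=\beta^2-\ell/2>0$,
$$d-\ell=\frac{\sqrt{2\ell}}{\beta+\sqrt{\ell/2}}\,z\ge\frac z2.$$
The gap between $P_p$ and $P_0$ therefore satisfies
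$$\Delta\ge\log(3/4+e^{z/2})\ge\max\{\log(7/4),z/2\}.$$
For either value of $\ell$ we have $u\le2e^{4z/3}$. Hence $w\le\log3+4z/3\le5\Delta$.

In both cases, Lemma 9 gives regret at least $nw/96$. ∎

**Proof of Corollary 3.** Let $\pi$ be BLOCK with the Gaussian statistic
$$\theta_b=\bar Z+\frac1{2b}\sum_{j\le b}(Z_j-\bar Z)^2.$$
For a Gaussian arm the two terms are independent. The first is at most $\mathbb EZ$ with probability at least $1/2$. The second is at most $\frac12\operatorname{Var}Z$ with probability at least $1/2$, since a chi-squared median does not exceed the mean. Thus $\mathbb P(\theta_b\le\rho)\ge1/4$.

On $\mathcal E_N(\sigma)$, the identity $\mathbb E(\chi^2_{b-1}-b)^2=2b-1$ gives $\mathbb E|\theta_b-\rho|\le(\beta+\beta^2)/\sqrt b$. Lemma 7, with $\omega=(\beta+\beta^2)/\sqrt m$, bounds the regret of $\pi$ on this class by $C(\beta+\beta^2)\sqrt{nK}$. Apply Theorem 1(b) to $\pi$ and compare with Theorem 2. ∎

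### A.5 Phase transitions

**Proof of Theorem 4.** If $a\ge2$, then $w=o(\beta^2)$ and Theorem 1(a) suffices. Let $a<2$.

*Lower bound.* In (9), take $\ell=\max\{\log(n\beta),\beta^2/2\}$ and $p=e^{-\ell}$. The gap between $P_p$ and $P_0$ is at least $d-\ell=(f(a)+o(1))\beta^2$.

When all arms are $P_0$, some arm $j$ has at most $n/K$ expected pulls. Change every other arm to $P_p$. The history law changes by at most $np\le1/\beta$ in total variation. The regret on the new instance is therefore at least $n(1-1/K-1/\beta)(d-\ell)$.

*Upper bound.* Pull each arm $s=\lceil n/\beta\rceil$ times. By (3), this costs $o(n\beta^2)$.

Centre one arm as in Lemma 6 and take $q=\max\{1,\sqrt{2a}\}$. The von Bahr–Esseen inequality gives
$$\|\bar Y-M\|_q\le4\exp\big(q\beta^2/2-(1-1/q)\log s\big)=e^{(f(a)+o(1))\beta^2}.$$
By the Markov and Chebyshev inequalities, the following hold with probability $1-o(1)$, uniformly over the class:
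$$\bar Y\le e^\beta M,\qquad\bar Y\ge e^{\bar Z}\ge e^{-\beta},\qquad|\bar Y-M|\le\beta e^{(f(a)+o(1))\beta^2}.$$
Put $e_i=\hat\rho_i(s)-\beta$. It follows that there is a deterministic $D=(f(a)+o(1))\beta^2$ such that, with probability $1-o(1)$, every $\rho_i$ lies in $[e_i,e_i+D]$.

In the remaining rounds, pull arm $i$ with probability $p_i=(c-e_i)^+/D$, where $c$ is chosen so that $\sum_ip_i=1$. Then $\sum_ip_ie_i=c-D\sum_ip_i^2$, and $e_j+Dp_j\ge c$ for every $j$. On the event above, if arm $j$ is optimal, the regret per round is at most
$$\sum_{i\ne j}p_i(e_i+D-e_j)=\sum_ip_ie_i+D-(e_j+Dp_j)\le D\Big(1-\sum_ip_i^2\Big)\le D\Big(1-\frac1K\Big).$$
The complementary event contributes $o(n\beta^2)$. ∎

### A.6 Limits of robustness

**Proof of Theorem 5.** Let $P=\mathcal N(-\beta/2,\alpha^2)$ be a loss law, with $0<\alpha<\beta$. Put $g=e^{Z-\rho(P)}-1$, so that $\mathbb E_Pg^2=e^{\alpha^2}-1$. By truncating and centring $g$, choose a bounded function $h$ with $\mathbb E_Ph=0$ and $\mathbb E_Phg>0$ such that
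$$v:=(\mathbb E_Phg)^2/\mathbb E_Ph^2$$
is as close to $e^{\alpha^2}-1$ as we wish.

Let $Q_\delta$ have density $1-\delta h$ with respect to $P$. Its cumulant generating function is that of $P$ plus
$$\log\big(1-\delta\,\mathbb E_Ph(Z+\lambda\alpha^2)\big).$$
The expectation here is a Gaussian smoothing of a bounded function, so it and its first two derivatives in $\lambda$ are bounded. The second derivative of the cumulant generating function is thus at most $\alpha^2+O(\delta)$, uniformly in $\lambda$. For small $\delta$, the law $Q_\delta$ is therefore $\beta$-sub-Gaussian and is an admissible arm of $\mathcal E_\eta(\sigma)$.

As $\delta\to0$,
$$\rho(Q_\delta)-\rho(P)=\log(1-\delta\,\mathbb E_Phg),\qquad\mathrm{KL}(P,Q_\delta)=(1+o(1))\,\delta^2\,\mathbb E_Ph^2/2.$$
Lowering the risk by a small amount $x$ thus costs divergence $(1+o(1))x^2/(2v)$.

Let $\nu$ have arm 1 equal to $P$ shifted down by $\Delta$, and all other arms equal to $P$. Fix $\varepsilon\in(0,1]$ and $i\ne1$. Obtain $\nu'$ by replacing arm $i$ with the $Q_\delta$ whose risk is lower by $(1+\varepsilon)\Delta$. Applying the change-of-measure inequality of Section A.1 to the event $\{T_{1,n}\le n/2\}$ gives
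$$\mathcal R_n(\pi_n,\nu)+\mathcal R_n(\pi_n,\nu')\ge\frac{n\varepsilon\Delta}4\exp\Big(-(1+o(1))\frac{(1+\varepsilon)^2\Delta^2}{2v}\,\mathbb E_\nu T_{i,n}\Big),\tag{10}$$
where $o(1)$ refers to $\Delta\to0$ and does not depend on $n$.

(a) Take $\varepsilon=1$ and $\Delta=v(K-1)/(2G_n)$, which tends to zero by Theorem 2. Choose $i\ne1$ with $\mathbb E_\nu T_{i,n}\le G_n/((K-1)\Delta)$. Both instances lie in $\mathcal E_\eta(\sigma)$, so (10) gives $2H_n\ge(1-o(1))n\Delta/(4e)$. Hence
$$\liminf_{n\to\infty}\frac{G_nH_n}{n(K-1)}\ge\frac v{16e}.$$
Let $v\to e^{\alpha^2}-1$ and $\alpha\uparrow\beta$, and undo the scaling.

(b) Take $\alpha=\gamma s$ and fix a small $\Delta$. The left side of (10) is $O(\sqrt n)$, so
$$\liminf_{n\to\infty}\frac{\mathbb E_\nu T_{i,n}}{\log n}\ge\frac{(1-o(1))\,v}{(1+\varepsilon)^2\Delta^2}.$$
Let $\Delta\to0$, then $\varepsilon\to0$ and $v\to e^{\alpha^2}-1$, and undo the scaling. ∎

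## References

M. L. Ang, E. Y. Y. Lim and J. Q. L. Chang. Thompson sampling for Gaussian entropic risk bandits. arXiv preprint, 2021.

K. Ashutosh, J. Nair, A. Kagrecha and K. Jagannathan. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

G. Ben Arous, L. Bogachev and S. Molchanov. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 2005.

S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

A. Cassel, S. Mannor and A. Zeevi. A general approach to multi-armed bandits under risk criteria. *COLT*, 2018.

J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.

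J. Q. L. Chang and V. Y. F. Tan. A unifying theory of Thompson sampling for continuous risk-averse bandits. *AAAI*, 2022.

A. Essakine and C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie. Risk-s
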